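# Freezing the Path Parameter: Short Proofs of Safety and Bounded-State Convergence for Time Governors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot that follows a path among obstacles must avoid collisions and must also finish the path. Arslan's time governor addresses both needs by advancing the path parameter only while the predicted robot motion is safe. Its original analysis uses a partition of time into stopping and moving phases, a Lyapunov function, and LaSalle's invariance principle. In this paper, we give two short proofs that use none of these and only compare the governed motion with the motion for a frozen path parameter. We prove safety under the original hypotheses, for as long as the solution exists. For paths with positive clearance, we prove convergence of every bounded solution. The original statement omits boundedness, although LaSalle's principle requires it, and we show by a globally Lipschitz counterexample that the statement is false without it. No boundedness assumption is needed from a safe start if the prediction radius is radially unbounded, nor in the original application to proportional-and-higher-order-derivative (PhD) control.

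## I. Introduction

A guarantee for an autonomous robot is easier to trust and to reuse when its proof can be checked at a glance. The time governor of Arslan [1] connects a path planner to a path-following controller by deciding online how fast a reference point moves along the path. The main result of [1], stated there as Propositions 1 and 2, has two parts: a robot that starts with a safe motion prediction never collides, and it converges to the end of any path with positive clearance. Later work on unicycle control relies on this result [3], [4].

In this paper, we derive both parts from one observation: *wherever the path parameter is constant, the robot performs exactly the motion that was predicted.* For safety, we apply this after the last instant at which stopping the parameter was safe. For convergence of a bounded solution, we apply it at the limit points of the solution, where the monotone parameter has stopped changing.

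### A. Motivation and Related Literature

*1) Existing Proofs:* The shortest arguments we know of are those of [1] and of its reference-governor predecessor by İşleyen, van de Wouw and Arslan [2]. Both establish safety by returning to the moment at which the governor stopped, and [1] does so by partitioning time according to whether the safety level vanishes. Two steps there need more than the stated hypotheses give. The zero set of a Lipschitz function need not split into a sequence of intervals. Also, the prediction set is not assumed to vary continuously, so it need not be in the free space at a switching instant.

For convergence, [1] combines a Lyapunov function, an argument that every stop ends in finite time, and LaSalle's principle, without verifying that the solution is bounded. In this paper, we keep the idea of looking back to a safe instant, but we never analyze how the governor stops and restarts.

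*2) Reference Governors:* The pairs of states and references that remain safe when the reference is held constant form the maximal output admissible set of Gilbert and Tan [5]. Holding the reference is also the fallback of explicit reference governors [6]. Skibik et al. [7] use the constancy of the reference on an invariant set to analyze a governor for discrete-time linear systems. In this paper, the admissible set serves only as a proof device. It is closed and invariant even when the prediction is neither continuous nor nested in time, which removes the case analysis.

*3) Converging Inputs:* The invariance of limit sets is classical and is the first step towards LaSalle's principle [8, Lemma 4.1]. We include its short proof. Sontag [9] shows, using a uniform settling time on compact sets, that bounded solutions with converging inputs converge when the limiting system has a globally asymptotically stable equilibrium. Our finite-cover step is of the same kind, but the prediction takes the place of stability, so no equilibrium or perturbation estimate is needed. Integrable disturbances can destabilize globally stable systems [10], [11], and our counterexample makes a time governor generate such a disturbance itself.

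### B. Contributions and Organization of the Paper

This paper gives elementary proofs of the time governor guarantees and corrects the hypotheses of the convergence part. Section II states the problem. Section III lists the assumptions and proves safety and, for bounded solutions on paths with clearance, convergence. It also gives a sufficient condition for boundedness. Section IV treats PhD control, including paths with corners. Section V shows that boundedness cannot be dropped in general, and Section VI concludes. The proof of the main result consists of Propositions 1 and 2 and uses nothing that comes after them.

## II. Time Governors with a Frozen Parameter: Problem Formulation

We work in the setting of [1]. A ball-shaped robot of radius $\rho>0$ moves in a compact workspace $\mathcal W\subset\mathbb R^{d_x}$ with an open obstacle set $\mathcal O$. With $B$ denoting a closed Euclidean ball, its free space is

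$$\mathcal F:=\{x\mid B(x,\rho)\subseteq\mathcal W\setminus\mathcal O\}.$$

This set is compact, being an intersection of translates of $\mathcal W\setminus\mathcal O$. A reference path is a Lipschitz map $p:[s_{\min},s_{\max}]\to\mathbb R^{d_x}$. It has *clearance* $\epsilon>0$ if $B(p(s),\epsilon)\subseteq\mathcal F$ for all $s$.

The robot state $\mathbf x=(x,v)\in\mathbb R^{d_x+d_v}$ has a position $x$ and a nonpositional part $v$. We append the path parameter to form $z=(\mathbf x,s)$, and write $\pi(z):=x$.

**Definition 1** *(Governed and Frozen Motion)* Given robot dynamics $f$, a path-following controller $u$ and a time governor $g$, a *governed solution* is a solution of

$$\dot{\mathbf x}=f\big(\mathbf x,u(\mathbf x,s,\dot s)\big),\qquad \dot s=g(z) \tag{1}$$

on its maximal forward interval of existence. A *frozen solution* is a solution of

$$\dot{\mathbf x}=f\big(\mathbf x,u(\mathbf x,s,0)\big),\qquad \dot s=0. \tag{2}$$

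The frozen solution starting from $z$ is denoted by $\varphi_\tau(z)$, $\tau\ge0$.

A governed solution is *safe* if $x(t)\in\mathcal F$ at all times. It *converges* if $s(t)\to s_{\max}$ and $x(t)\to p(s_{\max})$ as $t\to\infty$.

## III. Time Governors with a Frozen Parameter: General Framework

In this section, we recall the requirements of [1], which are assumed throughout, and then prove the guarantees.

### A. Fundamental Elements

*1) Path-Following Control:* The maps $f$ and $u$ are locally Lipschitz. (The regularity of $f$ is implicit in [1].) Every frozen solution exists for all $\tau\geq 0$, and its position tends to $p(s)$.

*2) Feedback Motion Prediction:* Each $z$ is assigned a closed set $\mathcal M(z)\subset\mathbb R^{d_x}$ with finite radius $r(z):=\max_{q\in\mathcal M(z)}\|q-p(s)\|$, such that

$$\pi(\varphi_\tau(z))\in\mathcal M(z)\quad\forall\tau\ge0, \tag{3}$$

$$\lim_{\tau\to\infty}r(\varphi_\tau(z))=0. \tag{4}$$

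In [1] the radius $r$ is Lipschitz. We only need it to be continuous.

*3) Safety Assessment:* The safety level $\sigma(z)$ is the distance from $\mathcal M(z)$ to $\partial\mathcal F$ if $\mathcal M(z)\subseteq\mathcal F$, and is zero otherwise. It is assumed to be locally Lipschitz.

*4) Time Governor:* For gains $\kappa_\sigma,\kappa_s>0$,

$$g(z):=\min\big(\kappa_\sigma\sigma(z),\ \kappa_s(s_{\max}-s)\big). \tag{5}$$

Thus $s(t)$ is nondecreasing and stays in $[s_{\min},s_{\max}]$, and $g(z)=0$ whenever $\mathcal M(z)\not\subseteq\mathcal F$. Since $\mathcal M(z)\subseteq B(p(s),r(z))$, a path with clearance $\epsilon$ gives

$$\sigma(z)\ge\epsilon-r(z). \tag{6}$$

The only outside result in the proofs below is the basic theorem on locally Lipschitz differential equations [8, Ch. 3]: solutions exist locally, are unique, depend continuously on time and on the initial condition, and continue for as long as they stay in a compact set. By uniqueness, a governed solution is a frozen solution on every time interval on which $s$ is constant.

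### B. Safety and Convergence

**Proposition 1** *(Safety)* *A governed solution with $\mathcal M(z(0))\subseteq\mathcal F$ satisfies $x(t)\in\mathcal F$ for as long as it exists.*

*Proof.* Let

$$\mathcal S:=\{z\mid \pi(\varphi_\tau(z))\in\mathcal F\ \ \forall\tau\ge0\}.$$

This set is closed, since $\mathcal F$ is closed and each $\varphi_\tau$ is continuous, and $\varphi_\tau(\mathcal S)\subseteq\mathcal S$. By (3), it contains every $z$ with $\mathcal M(z)\subseteq\mathcal F$, so $z(0)\in\mathcal S$ and $g=0$ outside $\mathcal S$. Given $t$, let $t_0$ be the last time in $[0,t]$ with $z(t_0)\in\mathcal S$. Then $s$ is constant on $[t_0,t]$, so $z(t)=\varphi_{t-t_0}(z(t_0))\in\mathcal S$, and in particular $x(t)\in\mathcal F$. ∎

The solution exists for all $t\ge0$ if it is bounded. It also does so if $f$ and $u$ are globally Lipschitz, because $g$ is bounded and (1) then has linear growth.

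**Proposition 2** *(Convergence)* *If the path has clearance $\epsilon>0$, then every bounded governed solution satisfies*

$$\lim_{t\to\infty}s(t)=s_{\max},\qquad\lim_{t\to\infty}x(t)=p(s_{\max}).$$

*Proof.* Let $s_\infty$ be the limit of the monotone function $s(t)$, and let $\Omega$ be the nonempty compact set of limit points of $z(t)$ as $t\to\infty$. If $t_k\to\infty$ and $z(t_k)\to y$, then $z(t_k+\tau)$ tends to the governed solution from $y$ at time $\tau$. That solution therefore stays in $\Omega$, where $s=s_\infty$, and so it is frozen. Likewise, any limit point of $z(t_k-\tau)$ lies in $\Omega$ and is mapped to $y$ by $\varphi_\tau$. Hence

$$g=0\ \text{ on }\Omega,\qquad\varphi_\tau(\Omega)=\Omega\quad\forall\tau\ge0. \tag{7}$$

Fix $0<\delta\le\epsilon$. By (4), the open sets $\{r\circ\varphi_\tau<\delta\}$, $\tau\geq 0$, cover $\Omega$. By compactness, those with $\tau\le T$ suffice for some $T$. Since $\Omega=\varphi_T(\Omega)$, every $y\in\Omega$ is thus reached by a frozen solution from some $y'\in\Omega$ with $r(y')<\delta$.

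By (6) and (7), $\sigma(y')>0$ and $g(y')=0$, so (5) forces $s_\infty=s_{\max}$. By (3), $\|\pi(y)-p(s_{\max})\|\le r(y')<\delta$. As $\delta$ is arbitrary, $p(s_{\max})$ is the only limit point of the bounded function $x(t)$. ∎

From a safe start, Proposition 1 already bounds the position, so the hypothesis of Proposition 2 concerns only $v$. An angle that enters $f$, $u$ and $\mathcal M$ periodically, such as a unicycle heading, needs no bound. One takes it on the circle, and both proofs are unchanged.

### C. Boundedness of Governed Motion

Boundedness can often be read off from the prediction alone. The proof reuses the last-time and finite-cover steps above.

**Proposition 3** *(Boundedness)* *Suppose that the path has clearance $\epsilon>0$ and that $\mathcal A:=\{z\mid\mathcal M(z)\subseteq\mathcal F\}$ is bounded. Then every governed solution starting in $\mathcal A$ is bounded, and hence is safe for all $t\geq 0$ and converges.*

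*Proof.* Let $K$ be the closure of $\mathcal A$, which contains $\{r<\epsilon\}$ by (6). The open sets $\{r\circ\varphi_\tau<\epsilon\}$, $\tau>0$, cover the compact set $K$. So there is a $T$ such that every frozen solution from $K$ is in $K$ again at some time in $(0,T]$.

Given $t$, let $t_0$ be the last time in $[0,t]$ with $z(t_0)\in K$. On $(t_0,t]$ the solution is frozen and avoids $K$, so $t-t_0<T$. Hence $z(t)$ lies in the compact set $\{\varphi_\tau(y)\mid 0\le\tau\le T,\ y\in K\}$. ∎

Since $r\le\operatorname{diam}\mathcal F$ on $\mathcal A$, the set $\mathcal A$ is bounded whenever $r(z)\to\infty$ as $\|z\|\to\infty$.

## IV. Time Governors with a Frozen Parameter: PhD Control Example

In this section, we recover the application in [1] without any boundedness assumption. A fully actuated robot of order $n$ follows a piecewise smooth path under the PhD control

$$x^{(n)}=-\sum_{k=0}^{n-1}\kappa_kx^{(k)}+\kappa_0\,p(s)+\kappa_1\,p'(s)\,\dot s, \tag{8}$$

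where $\sum_{k=0}^{n}\kappa_k\lambda^k$, with $\kappa_n=1$, has negative real roots. Define the error $e:=(x-p(s),x^{(1)},\dots,x^{(n-1)})$. The frozen dynamics are then $\dot e=Ae$ with a Hurwitz matrix $A$.

Two predictions are used in [1]. A Lyapunov ellipsoid is a fixed ellipsoid, centered at $p(s)$ and scaled by a norm of $e$. A Vandermonde simplex is the convex hull of $p(s)$ and $n$ points whose offsets from $p(s)$ are fixed linear functions of $e$. Each contains the frozen position trajectory [2, Props. 3 and 6], and by its form each satisfies

$$r(z)\le\eta\|e\|\quad\text{for a constant }\eta. \tag{9}$$

At a corner of the path, $p'$ jumps and (8) is not Lipschitz. We take $p'$ to be the right derivative there. Since $s$ is monotone, a governed solution on $[0,\infty)$ is obtained by joining finitely many solutions, one for each smooth piece. Linearity then gives a direct argument that also covers this case.

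**Corollary 1** *(PhD Path Following)* *Consider (8) on a piecewise smooth path with clearance $\epsilon>0$, with a prediction that satisfies the requirements of Section III-A and (9). Every governed solution with $\mathcal M(z(0))\subseteq\mathcal F$ is safe and converges.*

*Proof.* The proof of Proposition 1 applies unchanged, because it uses uniqueness and continuous dependence only for frozen solutions.

Along a governed solution, $\dot e=Ae+w(t)$ with $\|w\|\le c\,\dot s$ for a constant $c$, so $w$ is integrable. Variation of constants and dominated convergence give $e(t)\to0$. By (9) and (6), $\sigma\ge\epsilon/2$ for all large $t$, and then

$$\dot s\ge\min\big(\kappa_\sigma\epsilon/2,\ \kappa_s(s_{\max}-s_\infty)\big),\qquad s_\infty:=\lim_{t\to\infty}s(t).$$

Since $s$ is bounded, $s_\infty=s_{\max}$, and $e\to0$ gives $x\to p(s_{\max})$. ∎

## V. A Counterexample without Boundedness

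In this section, we show that Proposition 2 of [1], which has no boundedness hypothesis, does not hold as printed. It fails even if "Lipschitz" is read globally and point stabilization is read as global asymptotic stability of the whole state.

**Proposition 4** *(Stalling)* *There is a system satisfying Section III-A, on a path with positive clearance, such that:*

*i) $f$, $u$, $r$ and $\sigma$ are globally Lipschitz;*

*ii) for every $s$, the frozen dynamics have a globally asymptotically stable equilibrium;*

*iii) some governed solution with $s(0)=s_{\min}$, $x(0)=p(s_{\min})$ and $\sigma(z(0))>0$ has $\lim_{t\to\infty}s(t)<s_{\max}$.*

*Proof.* Take a rectangular workspace without obstacles whose free space is $\mathcal F=[-1,3]\times[-1,1]$. The path $p(s)=(s,0)$, $s\in[0,2]$, has clearance $1$. Put

$$\operatorname{sat}(\xi):=\max(-1,\min(\xi,1)),\qquad h(a):=\frac1{1+a^2}.$$

Let $v=(a,b)\in\mathbb R^2$, $\kappa_\sigma=\kappa_s=1$ and $f(\mathbf x,u)=u$, and let the controller be the right-hand side of

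$$
\begin{aligned}
\dot x&=p(s)-x+(\dot s,0),\\
\dot a&=b-\operatorname{sat}(a),\\
\dot b&=-\operatorname{sat}(b)\,\operatorname{sat}\big(|b-2|+h(a)\big)+\dot s.
\end{aligned}\tag{10}
$$

As the prediction, take

$$\mathcal M(z)=B(p(s),r(z)),\qquad r(z)=\|x-p(s)\|+1-h(a),$$

so that $\sigma=\max(0,1-r)$. A product of bounded Lipschitz functions is Lipschitz, so i) holds.

*Frozen motion.* For $\dot s=0$, the position moves straight to $p(s)$, which gives (3). The variable $b$ keeps its sign and $|b|$ is nonincreasing, so $b$ has a limit. This limit is $0$ or $2$, because $|\dot b|\ge|\operatorname{sat}(b)|\operatorname{sat}(|b-2|)$.

Suppose the limit is $2$. Then $b\ge2$ at all times, so $1\le\dot a\le b(0)+1$, and $h(a(t))$ is eventually between two positive multiples of $t^{-2}$. For large $t$ we thus have $\dot b=-(b-2)-h(a)$, that is,

$$\frac{\mathrm d}{\mathrm dt}\big(\exp(t)\,(b-2)\big)=-\exp(t)\,h(a)\to-\infty,$$

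which contradicts $b\ge2$. Hence $b\to0$, and $\dot a=b-\operatorname{sat}(a)$ then gives $a\to0$. This proves (4). For $|a|,|b|\le1$, the frozen equations are the stable linear system $\dot a=b-a$, $\dot b=-b$. So $(p(s),0,0)$ is globally asymptotically stable, which is ii).

*Governed motion.* Consider

$$s(t)=\arctan(1+t)-\arctan 1,\quad x(t)=p(s(t)),\quad a(t)=1+t,\quad b(t)=2.$$

Along this curve $\sigma=h(a)\le\tfrac12<2-s$, so $g=h(a)=\dot s$. Substitution in (10) gives $\dot x=(\dot s,0)$, $\dot a=1$ and $\dot b=-h(a)+\dot s=0$, so the curve is a governed solution. It starts at $p(0)$ with $\sigma=\tfrac12$, but $s(t)\to\arctan 1<2$, which is iii). ∎

In this example the governor never stops, yet the robot covers less than half of the path. Showing that every stop ends in finite time, as in [1], therefore cannot by itself establish convergence.

## VI. Conclusions

In this paper, we prove the guarantees of time governors by comparing governed motion with frozen motion. Safety follows from the last visit to one closed set. On a path with positive clearance, convergence of a bounded solution follows from a finite cover of its limit set. Boundedness is the one condition that we add to the convergence statement of [1]. The original proof also needs it, Proposition 4 shows that it cannot be omitted, and Proposition 3 and Corollary 1 dispense with it for radially unbounded prediction radii and for PhD control.

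Propositions 1 and 2 use little of the formula (5). They hold for any locally Lipschitz $g\ge0$ that vanishes when $s=s_{\max}$ or $\mathcal M(z)\not\subseteq\mathcal F$, and is positive when $s<s_{\max}$ and $r(z)<\epsilon$. Choosing a governor from this class to reduce travel time is a natural direction for further work.

## References

[1] Ö. Arslan, "Time governors for safe path-following control," arXiv:2212.01444, 2022.

[2] A. İşleyen, N. van de Wouw, and Ö. Arslan, "From low to high order motion planners: Safe robot navigation using motion prediction and reference governor," *IEEE Robotics and Automation Letters*, vol. 7, no. 4, 2022. Numbering follows arXiv:2202.12816.

[3] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Adaptive headway motion control and motion prediction for safe unicycle motion design," arXiv:2304.02760, 2023.

[4] A. Tarshahani, A. İşleyen, and Ö. Arslan, "Total turning and motion range prediction for safe unicycle control," arXiv:2311.12532, 2023.

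[5] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: The theory and application of maximal output admissible sets," *IEEE Transactions on Automatic Control*, vol. 36, no. 9, pp. 1008–1020, 1991.

[6] M. M. Nicotra and E. Garone, "The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems," *IEEE Control Systems Magazine*, vol. 38, no. 4, pp. 89–107, 2018.

[7] T. Skibik, D. Liao-McPherson, T. Cunis, I. Kolmanovsky, and M. M. Nicotra, "Feasibility governor for linear model predictive control," arXiv:2103.05130, 2021.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[9] E. D. Sontag, "A remark on the converging-input converging-state property," *IEEE Transactions on Automatic Control*, vol. 48, no. 2, 2003. arXiv:math/0205016.

[10] E. D. Sontag and M. Krichman, "An example of a GAS system which can be destabilized by an integrable perturbation," *IEEE Transactions on Automatic Control*, vol. 48, no. 6, 2003.

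[11] A. R. Teel and J. Hespanha, "Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials," *IEEE Transactions on Automatic Control*, vol. 49, no. 8, pp. 1407–1410, 2004.
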